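# The Exact Bayes Risk of Online Updating Variable Selection with Subquadratic Storage in Gaussian-Design Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online updating methods replace past data by a summary. With $p$ covariates the cumulative Hessian takes order $p^2$ numbers, so in high dimensions one often keeps little more than its diagonal. This paper determines the best that any subquadratic summary can do. The setting is a canonical generalized linear model with bounded variance function, independent Gaussian covariates and batches of size $o(p)$. The coefficients are bounded and follow i.i.d. random paths of known law, with a constant marginal and no fixed jump times, so the true features may be fixed or changing. After order $p$ observations, every procedure that stores $o(p^2)$ bits has limiting estimation and selection risks at least those of a scalar filtering problem, whatever its computing time. A diagonal recursion with $O(p\log p)$ bits attains these risks to any prescribed accuracy. For stationary paths that forget their past, the result holds with no constraint on the number of batches. In a linear example with a small fraction $\rho$ of active variables and high signal-to-noise ratio, accurate tracking with subquadratic storage requires $2\log(1/\rho)$ observations per new feature. With $O(p^2\log p)$ bits, any fixed fraction of this number suffices.

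*Keywords:* Streaming data; Renewable estimation; Changing features; Memory lower bound; Asymptotic sufficiency.

## 1 Introduction

In a data stream, batches $D_1,D_2,\ldots$ are read once and then discarded. An online updating method carries a summary from each batch to the next, and all later inference rests on this summary. The choice of what to keep is therefore the basic design question.

For a small number $p$ of covariates the question has a good answer. Schifano et al. (2016) and Luo and Song (2020) keep an estimate and a cumulative $p\times p$ information matrix, and they recover the first-order accuracy of offline estimation. Penalized versions are also available; see Gao et al. (2026) for a recent one. Ma, Lin and Gai (2021) pose the problem of recovering changing sets of true features in generalized linear models (GLMs) from a stream that never ends. Since the full Hessian is too large, their selection step uses only the score plus the diagonal of the Hessian times the current estimate. Their theory concerns a fixed coefficient vector. It leaves open how much a diagonal summary loses, and whether a richer one would do better, such as a low-rank approximation, a sketch or a selected subsample.

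Two lines of work bear on this question. The first computes exact errors of particular recursions when the sample size is proportional to $p$. It includes the online Bayesian learning of Opper (1998) and Solla and Winther (1998), and the online compressed sensing of Rossi, Kabashima and Inoue (2016). Ziniel and Schniter (2013) proposed a related algorithm for changing supports. Optimality is known within restricted classes. Manoel et al. (2017) treat procedures that retain only coordinatewise marginals, and Celentano, Montanari and Wu (2020) treat offline first-order methods.

The second line treats arbitrary procedures with limited memory and obtains orders of magnitude. Steinhardt and Duchi (2015) study sparse regression with storage below the dimension. For nearly noiseless Gaussian regression, Sharan, Sidford and Valiant (2019) show that subquadratic storage forces order $p\log\log(1/\epsilon)$ observations for accuracy $\epsilon$. OpenAI (2026a, b) obtain order $p\log(1/\epsilon)$ in the noiseless model. Garg et al. (2026) treat the detection of planted structures. These bounds do not identify the optimal risk.

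In this paper we find the optimal limiting risk over all procedures with $o(p^2)$ bits. We assume independent Gaussian covariates, i.i.d. bounded coefficient paths, a bounded variance function and batches of size $o(p)$; the full conditions are in Section 2.3. There are three main results.

1. Over order $p$ observations, a statistic of the form "score plus diagonal Hessian times estimate" is asymptotically sufficient for the whole class. Given this statistic, any subquadratic summary is nearly useless (Theorem 1).
2. The optimal estimation and selection risks are determined by a scalar filtering equation (Theorem 2).
3. For stationary paths that forget their past, the optimal long-run risk is given by the unique solution of a fixed-point equation. The number of batches may grow arbitrarily fast with $p$, and no initial estimate is needed (Theorem 3).

The recursion that attains these risks is an assumed-density filter of the kind cited above, with the smoothed score of Rangan (2011). Its error curve for fixed coefficients appears in the first line of work. The new part is the matching lower bound. It rests on an information inequality (Lemma 1), proved with order $p$ posterior replicas after the linear part of the log-likelihood is removed. The use of moments whose order grows with the dimension comes from Raz (2017) and Garg, Raz and Tal (2018), and was brought to regression by Sharan, Sidford and Valiant (2019).

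Section 2 defines the statistic and states the main results. Section 3 gives the algorithm. Section 4 works out two examples, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Methodologies and Main Results

### 2.1 Setup

One unit of time corresponds to $p$ observations. The coefficient vector at time $s$ is $\beta(s)\in\mathbb R^p$, and the set of true features is $S(s)=\{j:\beta_j(s)\ne0\}$. Given the path $\beta$, the pairs $(x_i,y_i)$ are independent, and $y_i$ given $x_i$ has density

$$f(y\mid z_i)=\exp\{yz_i-\psi(z_i)\},\qquad z_i=x_i^T\beta(i/p),$$

with respect to a fixed measure. The batches are consecutive groups of observations with deterministic sizes, and $N_b$ is the total size of $D_1,\ldots,D_b$.

An *$M$-bit procedure* updates a summary by

$$Z_b=F_b(Z_{b-1},D_b,U)\in\{0,1\}^M,$$

where $U$ is an independent random seed. The maps $F_b$ are arbitrary measurable functions, and they may depend on the true law of the data. After batch $b$ the procedure reports $\hat\beta_b$ and $\hat S_b$ as functions of $(Z_b,U)$. Fix a weight $\alpha\in(0,1)$ and write $S=S(N_b/p)$. The two risks are

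$$\mathrm{Est}_b=\frac1pE\|\hat\beta_b-\beta(N_b/p)\|^2,\qquad
\mathrm{Sel}_b=\frac1pE\bigl\{\alpha|\hat S_b\setminus S|+(1-\alpha)|S\setminus\hat S_b|\bigr\}.$$

The coordinates of $\beta$ are i.i.d. copies of a scalar process $\theta$ with $E\theta(s)^2=\rho>0$. Neither $\psi$ nor the law of $\theta$ depends on $p$. Information is measured in nats, and $\mathrm{mmse}(A\mid B)=E\,\mathrm{Var}(A\mid B)$.

### 2.2 Renewable Diagonal Statistic

For $v\in[0,\rho]$ and a standard normal $\xi$, define the smoothed likelihood and its score by

$$f_v(y\mid\hat z)=Ef(y\mid\hat z+\sqrt v\,\xi),\qquad g_v(y,\hat z)=\partial_{\hat z}\log f_v(y\mid\hat z).$$

Put $J(v)=Eg_v(y,\hat z)^2$, where

$$\hat z\sim N(0,\rho-v),\qquad z\mid\hat z\sim N(\hat z,v),\qquad y\mid z,\hat z\sim f(\cdot\mid z).\tag{2.1}$$

In the linear model with noise variance $\sigma^2$, $J(v)=1/(\sigma^2+v)$.

Fix a horizon $t>0$ and an integer $K$. Put $a=t/K$ and $t_r=ra$. We first define scalar observations $R_1,\ldots,R_K$ of $\theta$ recursively. Let $\mathcal G_r=\sigma(R_1,\ldots,R_r)$ and

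$$\begin{gathered}
m_r(s)=E\{\theta(s)\mid\mathcal G_{r-1}\},\qquad v_r(s)=\mathrm{mmse}\{\theta(s)\mid\mathcal G_{r-1}\},\\
w_r=\int_{t_{r-1}}^{t_r}J(v_r(s))\,ds,\qquad
\bar\theta_r=\frac1{w_r}\int_{t_{r-1}}^{t_r}J(v_r(s))\theta(s)\,ds,\qquad
R_r=w_r\bar\theta_r+\sqrt{w_r}\,\xi_r,
\end{gathered}\tag{2.2}$$

with independent standard normal $\xi_r$. The posterior of $\theta$ given $\mathcal G_r$ is its prior reweighted by

$$\exp\sum_{q\le r}\bigl(R_q\bar\theta_q-w_q\bar\theta_q^2/2\bigr).\tag{2.3}$$

Now choose integers $0=i_0<\cdots<i_K$ with $i_r/p\to t_r$, and call $\{i:i_{r-1}<i\le i_r\}$ the $r$-th *block*. Suppose that $\hat R_1,\ldots,\hat R_{r-1}\in\mathbb R^p$ have been computed. For $i$ in block $r$, let $m_i\in\mathbb R^p$ have $j$-th entry $m_r(i/p)$ evaluated at $(\hat R_{1j},\ldots,\hat R_{r-1,j})$, and write $v_i=v_r(i/p)$. Define

$$u_i=g_{v_i}(y_i,x_i^Tm_i),\qquad
\hat R_r=\sum_{i\in\text{block }r}\Bigl\{x_iu_i+\frac{J(v_i)}p\,m_i\Bigr\}.\tag{2.4}$$

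After each addition, the entries are rounded to multiples of $p^{-2}$ and clipped to $[-p,p]$.

The first term in (2.4) is a score. The factor $J(v_i)/p$ is the limiting form of a diagonal entry of the expected negative Hessian. Let $Q_r$ be the product law on paths whose $j$-th factor is the posterior (2.3) evaluated at $(\hat R_{1j},\ldots,\hat R_{rj})$.

### 2.3 Theoretical Properties

The following conditions are used throughout.

**Condition 1.** The $x_i$ are i.i.d. $N(0,I_p/p)$ and independent of $\beta$. The function $\psi$ is finite on $\mathbb R$, with $0<\psi''\le L$.

**Condition 2.** The paths $\beta_1,\ldots,\beta_p$ are i.i.d. copies of a càdlàg process $\theta$ on $\mathbb R$ with values in $[-1,1]$. It is continuous in probability, and the law $P_0$ of $\theta(s)$ does not depend on $s$.

**Condition 3.** The largest batch size is $o(p)$.

**Remark 1.** Condition 1 covers logistic regression. It covers the linear model after $y$ is divided by $\sigma^2$. Condition 2 allows fixed coefficients, and it allows features to enter and leave at random times. Sparsity corresponds to an atom of $P_0$ at zero. Condition 3 allows batches of size one.

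The key step bounds what a short summary of one block can reveal. It needs no independence between coordinates.

**Lemma 1.** *Assume Condition 1. Let $\beta$ be any random path in $[-1,1]^p$, and let $D$ consist of observations at times $s_1,\ldots,s_n$. Let $Z$ be a function of $D$ with finitely many values. Fix $m_i\in[-1,1]^p$ and $v_i\in[0,\rho]$, and put $\hat z_i=x_i^Tm_i$ and $u_i=g_{v_i}(y_i,\hat z_i)$.*

*Let $\beta^1,\ldots,\beta^k$ be conditionally independent draws from the law of $\beta$ given $D$, and put*

$$V_{il}=\mathrm{span}\{m_i,\beta^1(s_i),\ldots,\beta^{l-1}(s_i)\},\qquad
d_{il}=p^{-1}\mathrm{dist}^2\{\beta^l(s_i),V_{il}\}.$$

*Then*

$$I(\beta;Z)\le\sum_{i=1}^nE\Bigl\{u_i(z_i-\hat z_i)-\frac{v_iu_i^2}2\Bigr\}+\frac{H(Z)}k+\frac L{2k}\sum_{i=1}^n\sum_{l=1}^kE(v_i-d_{il})_+.\tag{2.5}$$

Under (2.1), each term of the first sum equals $vJ(v)/2$. In the linear model this is $v/\{2(\sigma^2+v)\}$, whereas a raw observation carries $\frac12\log(1+v/\sigma^2)$. The statistic (2.4) already collects about $vJ(v)/2$ per observation, so almost nothing is left for another summary.

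Write $\omega(a)=\sup E|\theta(s)-\theta(s')|$, with the supremum over $s,s'\in[0,t]$ such that $|s-s'|\le a$. Condition 2 gives $\omega(a)\to0$ as $a\to0$.

**Theorem 1 (Asymptotic Sufficiency).** *Assume Conditions 1–3. Consider any $M$-bit procedures with $\limsup M/p^2\le\eta$, and let $N_b/p\to t\in(0,\infty)$. Take the $i_r$ at ends of batches, with $i_K=N_b$. Then*

$$\limsup_{p\to\infty}\frac1pE\,\mathrm{KL}\bigl\{\mathcal L(\beta\mid Z_b,U,\hat R_1,\ldots,\hat R_K)\,\big\|\,Q_K\bigr\}\le Cte^{2Lt}\Bigl\{a+\omega(a)+\frac\eta{a^2}\Bigr\},$$

*where $\mathcal L$ denotes a conditional law and $C$ depends only on $L$.*

When $M=o(p^2)$, the right side tends to zero as $K\to\infty$. To describe the resulting risk, observe $\theta$ through

$$dY(s)=\lambda(s)\theta(s)\,ds+\sqrt{\lambda(s)}\,dB(s),\tag{2.6}$$

where $B$ is an independent Brownian motion. Let the intensity $\lambda$ be determined by

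$$\lambda(s)=J(e(s)),\qquad e(s)=\mathrm{mmse}\{\theta(s)\mid Y_{[0,s]}\}.\tag{2.7}$$

With $\pi(s)=P\{\theta(s)\ne0\mid Y_{[0,s]}\}$, the Bayes selection risk in this experiment is

$$h(s)=E\min\bigl[\alpha\{1-\pi(s)\},\,(1-\alpha)\pi(s)\bigr].$$

**Theorem 2 (Exact Risk).** *Under Conditions 1–3, equation (2.7) has a unique solution. Let $N_b/p\to t\in(0,\infty)$.*

*(a) Every sequence of procedures with $o(p^2)$ bits satisfies*

$$\liminf\mathrm{Est}_b\ge e(t),\qquad\liminf\mathrm{Sel}_b\ge h(t).$$

*(b) For every $\epsilon>0$ there is a $K$ for which Algorithm 1 below, which stores $O(p\log p)$ bits, satisfies*

$$\limsup\mathrm{Est}_b\le e(t)+\epsilon,\qquad\limsup\mathrm{Sel}_b\le h(t)+\epsilon.$$

Since $\alpha$ is arbitrary, this covers every weighting of false inclusions against false exclusions. For streams of unlimited length we need one more condition.

**Condition 4.** The process $\theta$ is stationary. For (2.6) with $\lambda\equiv L$, we have $I(\theta_{(-\infty,0]};Y_{[0,T]})=o(T)$.

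**Remark 2.** For a function of a stationary finite-state Markov chain, this information is at most the logarithm of the number of states. If $\theta$ is redrawn from an arbitrary $P_0$ at the times of a Poisson process, it is at most $L/2$ times the mean waiting time, by conditioning on the first redraw. Both models therefore satisfy Condition 4.

Let $\mathcal E(\lambda)$ be the minimum mean squared error for $\theta(0)$ when (2.6) is observed on $(-\infty,0]$ with constant intensity $\lambda$.

**Theorem 3 (Unrestricted Number of Batches).** *Under Conditions 1–4, the equation*

$$e=\mathcal E(J(e))\tag{2.8}$$

*has a unique solution $e^*\in[0,\rho]$. Let $h^*$ be the Bayes selection risk in the same stationary experiment, with intensity $J(e^*)$.*

*(a) If $N_b/p\to\infty$, at any rate, then every sequence of procedures with $o(p^2)$ bits satisfies $\liminf\mathrm{Est}_b\ge e^*$ and $\liminf\mathrm{Sel}_b\ge h^*$.*

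*(b) For every $\epsilon>0$ there are a constant $T$ and a procedure with $O(p\log p)$ bits such that, for all large $p$,*

$$\sup_{b:N_b\ge Tp}\mathrm{Est}_b\le e^*+\epsilon,\qquad\sup_{b:N_b\ge Tp}\mathrm{Sel}_b\le h^*+\epsilon.$$

The proof of (a) shows that the bound also applies to a procedure that is told the initial coefficients exactly.

## 3 Online Updating Diagonal Algorithm

### 3.1 Summary of Algorithm

**Algorithm 1.** The inputs are $\psi$, the law of $\theta$, the horizon $t$ and the number $K$ of blocks.

1. For $r=1,\ldots,K$, start from $\hat R_r=0$.
2. For each observation in block $r$, compute $m_i$ and $u_i$, add its term of (2.4) to $\hat R_r$, and discard the observation.
3. At the end of block $r$, estimate $\beta(i_r/p)$ by its mean under $Q_r$. Select the variables whose probability of being nonzero under $Q_r$ exceeds $\alpha$.

The functions $m_r$ and $v_r$ belong to the scalar experiment and do not depend on $p$. Each observation requires $O(p)$ arithmetic operations and evaluations of such fixed functions. The summary takes $O(Kp\log p)$ bits.

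The rule differs from the selection step of Ma, Lin and Gai (2021) in three ways. The score is smoothed by the current uncertainty $v_i$. The statistic is retained for unselected variables as well. A scalar posterior replaces the thresholding rule.

### 3.2 Streams of Unlimited Length

Fix an integer $T$ and an even $K$. Start a fresh copy of Algorithm 1 after every $Tp$ observations, each with horizon $2T$ and $i_r=\lfloor t_rp\rfloor$. At most two copies run at a time. Report the latest output of the older one. This is the procedure in Theorem 3(b).

## 4 Examples

Both examples use the linear model $y=z+\sigma\xi$. They show that the loss caused by subquadratic storage can be large.

### 4.1 Example 1 (Fixed features)

Let $\theta$ be constant in time, with a nondegenerate law $P_0$ on $[-1,1]$. Let $I_0(\gamma)$ and $\mathrm{mmse}_0(\gamma)$ be the mutual information and the minimum mean squared error for the observation $\sqrt\gamma\,\theta+\xi$. Then $H_0=\sup_\gamma I_0(\gamma)$ is the entropy of $P_0$. It is infinite if $P_0$ has a continuous part.

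**Corollary 1.** *The optimal risk in Theorem 2 is $e(t)=\mathrm{mmse}_0(\gamma)$, where*

$$\sigma^2\gamma+2I_0(\gamma)=t.$$

*It tends to zero as $\sigma\to0$ if and only if $t\ge2H_0$.*

Subquadratic storage thus needs two observations per nat of entropy. For a spike-and-slab law with a continuous slab, its risk at any fixed $t$ stays away from zero however small the noise is. By contrast, least squares computed from the full cumulative Hessian has limiting risk $\sigma^2/(t-1)$ for $t>1$.

### 4.2 Example 2 (Changing features)

Let $\theta\in\{0,1\}$ be a stationary Markov chain that switches on at rate $r_+$ and off at rate $r_-$. A fraction $\rho=r_+/(r_++r_-)$ of the variables is active. On average, a new feature appears once in every $\Delta=1/(\rho r_-)$ observations. Write

$$c=\frac{2\log(1/\rho)}\Delta,\qquad\mathrm{snr}=\frac\rho{\sigma^2}.$$

For a binary coefficient, the least attainable fraction of misclassified variables lies between $e^*$ and $2e^*$. In the next statement, $p\to\infty$ before $\rho\to0$.

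**Corollary 2.** *(a) If $\rho\to0$ with $c$ and $\mathrm{snr}$ fixed, then $e^*/\rho$ converges to the unique root $x\in(0,1)$ of*

$$x=1-\exp\{-c(x+1/\mathrm{snr})\}.$$

*As $\mathrm{snr}\to\infty$, this root tends to zero if and only if $c\le1$.*

*(b) Fix any $c>0$ and $\epsilon\in(0,1)$. Let $\mathrm{snr}$ be large enough and $\rho$ small enough. Then a procedure with $O(p^2\log p)$ bits, which uses exhaustive search, misclassifies at most $\epsilon\rho p$ variables with probability tending to one. This holds at any time after the first $2p/r_-$ observations.*

So when $c>1$, every subquadratic procedure makes a number of selection errors proportional to the number of true features, at every noise level. Part (b) shows that the cause is storage, since the data do identify the features.

## 5 Conclusion

In the model studied here, a properly formed diagonal statistic is asymptotically as good as every summary of $o(p^2)$ bits. Sketches, low-rank Hessians and subsamples within this budget cannot lower the limiting estimation or selection risk. Storage comparable to the full Hessian can lower the risk by an arbitrarily large factor.

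Several questions remain. The results are asymptotic and assume independent Gaussian covariates. The optimal recursion uses the law of the coefficients, and the bound on $\psi''$ excludes Poisson regression. We have also not determined the exact risk for $\eta p^2$ bits with $\eta>0$ fixed, or for batches whose size is proportional to $p$.

## SUPPLEMENTARY MATERIAL

### S.1 Preliminaries

We use the following standard results.

- **Donsker–Varadhan:** $E_P\Psi\le\mathrm{KL}(P\|Q)+\log E_Qe^\Psi$.
- **Prékopa (1973):** the convolution of log-concave functions is log-concave.
- **Guo, Shamai and Verdú (2005):** $\frac d{d\gamma}I(A;\sqrt\gamma A+\xi)=\frac12\mathrm{mmse}(A\mid\sqrt\gamma A+\xi)$.
- **Duncan (1970):** in (2.6), $I(\theta;Y_{[0,T]})=\frac12\int_0^T\lambda(s)\,\mathrm{mmse}\{\theta(s)\mid Y_{[0,s]}\}\,ds$.

The last two also hold conditionally on side information independent of the noise. Pinsker's inequality gives one more fact.

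**(P)** Suppose that an additional observation carries at most $\delta$ nats about $\theta$, given what is already observed. Then it lowers the mmse of a $[-1,1]$-valued function of $\theta$ by at most $2\delta$, and the Bayes selection risk by at most $\sqrt\delta$.

Under the same observations, the mmse values of two $[-1,1]$-valued variables $A$ and $A'$ differ by at most $4E|A-A'|$. Also, $s\mapsto1\{\theta(s)\ne0\}$ is continuous in $L^1$. To see this, approximate the indicator in $L^1(P_0)$ by a continuous function.

**Lemma 2.** *Write $g'=\partial_{\hat z}g_v$. Then $-L\le g'\le0$ and $|g_v(y,\hat z)|\le|y|+L|\hat z|+C_0$ for a constant $C_0$. Under (2.1), with $u=g_v(y,\hat z)$,*

$$Eu^2=E[u\{y-\psi'(z)\}]=-Eg'=J(v),\qquad E\{u(z-\hat z)\}=vJ(v).\tag{S.1}$$

*The function $J$ takes values in $(0,L]$ and is nonincreasing and $L^2$-Lipschitz. The function $vJ(v)$ is strictly increasing.*

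*Proof.* For $v=0$ we have $g_0=y-\psi'(\hat z)$. For $v>0$, differentiation under the integral gives

$$g_v=E\{y-\psi'(z)\mid y,\hat z\}=v^{-1}E(z-\hat z\mid y,\hat z),$$

$$g'=\mathrm{Var}\{\psi'(z)\mid y,\hat z\}-E\{\psi''(z)\mid y,\hat z\},\qquad
\partial_yg_v=1+vg'=v^{-1}\mathrm{Var}(z\mid y,\hat z)>0.$$

Thus $g'\ge-L$, and Prékopa's theorem gives $g'\le0$. Hence $0<\partial_yg_v\le1$, which gives the growth bound and $J>0$. The identities (S.1) follow from these formulas and the information identity $E(g'+g_v^2)=0$.

Realize (2.1) as $z=W(\rho)$ and $\hat z=W(\rho-v)$ for a Brownian motion $W$. Given $y$, Doob's transform gives $dW(q)=g_{\rho-q}(y,W(q))\,dq+d\tilde B(q)$ for a Brownian motion $\tilde B$. The heat equation for $f_v$ gives $\partial_vg_v=g''/2+g_vg'$. By Itô's formula, $d\,g_{\rho-q}(y,W(q))=g'\,d\tilde B$. Therefore $J'(v)=-E(g')^2\in[-L^2,0]$, and

$$\{vJ(v)\}'=E\{-g'(1+vg')\}>0.\qquad\square$$

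Given $z$, the variable $y-\psi'(z)$ is sub-Gaussian with variance proxy $L$. So each moment of $u_i$ is bounded uniformly over $\beta(i/p),m_i\in[-1,1]^p$.

### S.2 Proof of Lemma 1

*Step 1: removing the linear part.* Fix $y$, $\hat z$ and $v$. Put $u=g_v(y,\hat z)$ and

$$\kappa(z)=\frac{f(y\mid z)}{f_v(y\mid\hat z)}\exp\{-u(z-\hat z)+vu^2/2\}.$$

We claim that for every $\zeta\in\mathbb R$ and $d\ge0$,

$$E\kappa(\zeta+\sqrt d\,\xi)\le\exp\{L(v-d)_+/2\}.\tag{S.2}$$

For $d=v$, a Gaussian change of mean gives

$$E\kappa(\zeta+\sqrt v\,\xi)=\frac{f_v(y\mid\zeta-vu)}{f_v(y\mid\hat z)}\exp\{-u(\zeta-vu-\hat z)\}\le1.$$

The inequality holds because the concave function $\log f_v(y\mid\cdot)$ lies below its tangent at $\hat z$. Averaging over $\zeta$ gives (S.2) for $d>v$.

For $d<v$, use $(\log\kappa)''\ge-L$ and Jensen's inequality to get

$$E\kappa(z+\sqrt{v-d}\,\xi)\ge\kappa(z)e^{-L(v-d)/2}.$$

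Average over $z\sim N(\zeta,d)$ and apply the case $d=v$. This proves (S.2).

*Step 2: an exponential bound.* Let $P_*$ be the law on $D$ under which the observations are independent, $x_i\sim N(0,I_p/p)$ and $y_i\mid x_i\sim f_{v_i}(\cdot\mid\hat z_i)$. Let $\kappa_i$ be the function $\kappa$ for $(y_i,\hat z_i,v_i)$, and define

$$\Psi(D,\beta^1,\ldots,\beta^k)=\sum_{i,l}\Bigl[\log\kappa_i\{x_i^T\beta^l(s_i)\}-\frac L2(v_i-d_{il})_+\Bigr].$$

Fix the paths $\beta^1,\ldots,\beta^k$. Under $P_*$, the response $y_i$ depends on $x_i$ only through $x_i^Tm_i$, and $m_i\in V_{il}$. So, given $y_i$ and the projection of $x_i$ on $V_{il}$, the variable $x_i^T\beta^l(s_i)$ is Gaussian with variance $d_{il}$. This conditioning also fixes $\kappa_i$ and the factors with smaller $l$. Apply (S.2) for $l=k,k-1,\ldots,1$ and multiply over $i$. We obtain

$$E_{P_*}e^\Psi\le1\quad\text{for all fixed }\beta^1,\ldots,\beta^k.\tag{S.3}$$

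*Step 3: change of measure.* Let $\mathbf P$ be the true law of $(D,Z,\beta^1,\ldots,\beta^k)$. Define a second law $\mathbf Q$ as follows. Draw $Z$ from its true marginal, draw the $\beta^l$ independently from $\mathcal L(\beta\mid Z)$, and draw $D\sim P_*$ independently of all these. By (S.3), $E_{\mathbf Q}e^\Psi\le1$.

Put $\delta=\mathrm{KL}\{\mathcal L(D)\|P_*\}$. The Donsker–Varadhan inequality and the chain rule give

$$E_{\mathbf P}\Psi\le\mathrm{KL}(\mathbf P\|\mathbf Q)=\delta+H(Z)+k\{I(\beta;D)-I(\beta;Z)\}.$$

Let $A$ be the first sum in (2.5). Each pair $(D,\beta^l)$ has the law of $(D,\beta)$, and

$$E\sum_i\log\frac{f(y_i\mid z_i)}{f_{v_i}(y_i\mid\hat z_i)}=I(\beta;D)+\delta.$$

This is finite, because $\mathrm{KL}\{f(\cdot\mid z)\|f_v(\cdot\mid\hat z)\}\le L\{(z-\hat z)^2+v\}/2$ by convexity. Hence

$$E_{\mathbf P}\Psi=k\{I(\beta;D)+\delta-A\}-\frac L2\sum_{i,l}E(v_i-d_{il})_+.$$

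Compare the two expressions for $E_{\mathbf P}\Psi$. The terms $kI(\beta;D)$ cancel, and $(k-1)\delta\ge0$ may be dropped. This gives (2.5). $\square$

### S.3 Distribution of the Diagonal Statistic

For use in Theorem 3, we prove Theorems 1 and 2 with side information. Let $(\beta_j,\Xi_j)$ be i.i.d. copies of $(\theta,\Xi)$. All procedures may use the $\Xi_j$ free of charge. The seed $U$ need only be conditionally independent of $\beta$ given the $\Xi_j$. Given $\beta$, the data are independent of $U$ and the $\Xi_j$. Every scalar posterior is now also conditioned on $\Xi$. The statements in Section 2 correspond to constant $\Xi$.

The next lemma is a simple case of state evolution (Bayati and Montanari, 2011). We prove it directly.

**Lemma 3.** *On an enlarged probability space there are vectors $\mathbf R_r\in\mathbb R^p$ with $E\|\hat R_r-\mathbf R_r\|^2=o(p)$, such that the tuples $(\beta_j,\Xi_j,\mathbf R_{1j},\ldots,\mathbf R_{Kj})$ are i.i.d. copies of $(\theta,\Xi,R_1,\ldots,R_K)$. Moreover, uniformly in $i\le i_K$,*

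$$p^{-1}\bigl(\|\beta(i/p)\|^2,\ m_i^T\beta(i/p),\ \|m_i\|^2\bigr)-(\rho,\ \rho-v_i,\ \rho-v_i)\to0\quad\text{in }L^1.\tag{S.4}$$

*Proof.* Suppose that the coupling has been built for the blocks before $r$. By (2.3), each partial derivative of $m_r(s)$ in $R_1,\ldots,R_{r-1}$ is a posterior covariance, bounded by one. So $m_i$ is within $o(\sqrt p)$ in $L^2$ of its value at $\mathbf R_1,\ldots,\mathbf R_{r-1}$. The law of large numbers for bounded variables gives (S.4) in block $r$.

Rounding changes each entry of $\hat R_r$ by $O(1/p)$. The $q$-th moment of $\sum_i|x_{ij}u_i|$ is $O(p^{q/2})$ for every $q$, so the probability of any clipping is smaller than every power of $1/p$. Both operations may therefore be ignored.

Condition on $\beta$, the side information and everything in earlier blocks. Let $\Pi_i$ be the projection on the span of $\beta(i/p)$ and $m_i$. With auxiliary independent copies $x_i'$ of $x_i$, put $\tilde x_i=(I-\Pi_i)x_i+\Pi_ix_i'$. The $\tilde x_i$ are i.i.d. $N(0,I_p/p)$ and independent of the $u_i$. We have

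$$\sum_ix_iu_i=\sum_i\tilde x_iu_i+\sum_i\Pi_i(x_i-\tilde x_i)u_i.$$

The first sum equals $(p^{-1}\sum_iu_i^2)^{1/2}\boldsymbol\xi_r$, where $\boldsymbol\xi_r\sim N(0,I_p)$ is independent of the $u_i$ and of the conditioning variables.

The second sum has $O(p)$ independent terms, each with expected squared norm $O(1/p)$. It is therefore within $O(1)$ in $L^2$ of its mean $\sum_iE(x_iu_i)$. Gaussian integration by parts gives

$$E(x_iu_i)=p^{-1}\bigl(E[u_i\{y_i-\psi'(z_i)\}]\,\beta(i/p)+E(g')\,m_i\bigr).$$

The two coefficients here, and $Eu_i^2$, are continuous functions of $v_i$ and of the three normalized inner products in (S.4). These arguments range over a compact set. By (S.1) and (S.4), the three quantities may be replaced by $J(v_i)$, $-J(v_i)$ and $J(v_i)$. The terms in $m_i$ then cancel in (2.4), leaving

$$\hat R_r=p^{-1}\sum_iJ(v_i)\beta(i/p)+\sqrt{w_r}\,\boldsymbol\xi_r+o(\sqrt p)\quad\text{in }L^2.$$

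Since $\theta$ is continuous in $L^2$, the Riemann sum may be replaced by the integral in (2.2). This defines $\mathbf R_r$ and completes the induction. $\square$

### S.4 Proof of Theorem 1

Let $\mathcal T_r$ consist of $U$, the $\Xi_j$, the vectors $\hat R_1,\ldots,\hat R_r$, and the summaries of the given procedure at the ends of blocks $1,\ldots,r$. Put

$$\Phi_r=E\,\mathrm{KL}\{\mathcal L(\beta\mid\mathcal T_r)\|Q_r\}.$$

Then $\Phi_0=0$, and Bayes' rule gives

$$\Phi_r-\Phi_{r-1}=I(\beta;\mathcal T_r\mid\mathcal T_{r-1})-E\log\frac{dQ_r}{dQ_{r-1}}(\beta).\tag{S.5}$$

We compare both terms with $pA_r$, where

$$A_r=\frac12\int_{t_{r-1}}^{t_r}v_r(s)J(v_r(s))\,ds.$$

*The second term.* By (2.3), the logarithm is a sum over coordinates of functions that are uniformly Lipschitz in $(\hat R_{1j},\ldots,\hat R_{rj})$. By Lemma 3, its expectation divided by $p$ tends to $I(\theta;R_r\mid\mathcal G_{r-1})$.

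The Guo–Shamai–Verdú identity bounds this limit below by $\frac12w_r\,\mathrm{mmse}(\bar\theta_r\mid\mathcal G_r)$. By (P), for every $s\in[t_{r-1},t_r]$,

$$\mathrm{mmse}(\bar\theta_r\mid\mathcal G_r)\ge\mathrm{mmse}(\bar\theta_r\mid\mathcal G_{r-1})-w_r\ge v_r(s)-4\omega(a)-La.$$

Averaging over $s$ with weight $J(v_r(s))$ gives

$$p^{-1}E\log\frac{dQ_r}{dQ_{r-1}}(\beta)\ge A_r-2La\,\omega(a)-L^2a^2/2-o(1).\tag{S.6}$$

*The first term.* Let $D$ be the data of block $r$, of size $n=ap+o(p)$. Given $\mathcal T_{r-1}$, the vectors $m_i$ are fixed. The new part of $\mathcal T_r$ is a function of $D$ with at most $M+O(p\log p)$ bits. Apply Lemma 1 conditionally on $\mathcal T_{r-1}$, with $k=\lceil ap\rceil$, and take expectations.

By (S.1) and (S.4), the first sum in (2.5) is $pA_r+o(p)$. The entropy term is at most $\eta p/a+o(p)$.

For the last term, fix $i$ and $l$. Let $\Pi$ be the projection on $V_{il}$, and put $W=\beta^l(i/p)-m_i$. Since $m_i\in V_{il}$,

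$$pd_{il}=\|W\|^2-\|\Pi W\|^2.$$

By (S.4), $\|W\|^2/p-v_i\to0$ in $L^1$, uniformly in $i$ and $l$.

Suppose for a moment that $\beta^l$ has law $Q_{r-1}$ and that $\Pi$ is fixed. Then the entries of $W$ are independent and centered, and each lies in an interval of length two. With an independent $\boldsymbol\xi\sim N(0,I_p)$, Hoeffding's lemma gives

$$E_{Q_{r-1}}e^{\|\Pi W\|^2/4}=E_{\boldsymbol\xi}E_{Q_{r-1}}e^{W^T\Pi\boldsymbol\xi/\sqrt2}\le Ee^{\|\Pi\boldsymbol\xi\|^2/4}\le2^{k/2}.$$

Now condition on $\mathcal T_{r-1}$, $D$ and the earlier replicas, which fixes $\Pi$. The actual conditional law of $\beta^l$ is $\mathcal L(\beta\mid\mathcal T_{r-1},D)$. Its expected divergence from $Q_{r-1}$ is

$$\Phi_{r-1}+I(\beta;D\mid\mathcal T_{r-1})\le\Phi_{r-1}+Ln/2,$$

where we used $\mathrm{KL}\{f(\cdot\mid z)\|f(\cdot\mid0)\}\le Lz^2/2$. The Donsker–Varadhan inequality yields

$$E\|\Pi W\|^2\le4(\Phi_{r-1}+Ln/2+k).$$

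Put $\phi_r=\limsup\Phi_r/p$. These bounds give

$$\limsup p^{-1}I(\beta;\mathcal T_r\mid\mathcal T_{r-1})\le A_r+\eta/a+2La(\phi_{r-1}+La/2+a).$$

Combine this with (S.5) and (S.6). The terms $A_r$ cancel, and

$$\phi_r\le(1+2La)\phi_{r-1}+Ca\{a+\omega(a)+\eta/a^2\}.$$

Iterating $K=t/a$ times gives the stated bound for $\phi_K$. The theorem conditions on a part of $\mathcal T_K$ that still determines $Q_K$. By convexity, this can only reduce the expected divergence. $\square$

### S.5 Proof of Theorem 2

*Existence and uniqueness.* For a measurable intensity $\lambda$ with values in $[0,L]$, write

$$E_s(\lambda)=\mathrm{mmse}\{\theta(s)\mid\Xi,Y_{[0,s]}\}.$$

If $\lambda\le\lambda'$, observing with intensity $\lambda'$ is equivalent to observing two channels with independent noises and intensities $\lambda$ and $\lambda'-\lambda$. The second channel carries at most $\frac12\int(\lambda'-\lambda)$ nats. For general $\lambda$ and $\lambda'$, compare both with their minimum and use (P) to get

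$$|E_s(\lambda)-E_s(\lambda')|\le\int_0^s|\lambda-\lambda'|.\tag{S.7}$$

Define $(\mathcal A\lambda)(s)=J(E_s(\lambda))$. By (S.7) and Lemma 2, Picard iteration of $\mathcal A$ converges locally uniformly from every starting point to a unique fixed point. The map $\mathcal A$ also preserves order. This gives a *comparison principle*: if $\lambda\ge\mathcal A\lambda$, then $\lambda$ lies above the fixed point, and if $\lambda\le\mathcal A\lambda$, it lies below.

*The limit $K\to\infty$.* On $(t_{r-1},t_r]$ put $v(s)=v_r(s)$ and $\lambda_K(s)=J(v(s))$. The $R_r$ are the increments of $Y$ over the blocks, for intensity $\lambda_K$.

Given $\theta$, the bridges of $Y$ inside the blocks are independent of these increments. Compare them with bridges without drift. By the Cameron–Martin formula, they carry at most

$$\frac12\sum_r\int_{t_{r-1}}^{t_r}\lambda_K(s)E\{\theta(s)-\bar\theta_r\}^2\,ds\le Lt\,\omega(a)$$

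additional nats. An unfinished block carries at most $La/2$ nats. Hence (P) and (S.7) give

$$|v(s)-e(s)|\le2Lt\,\omega(a)+La+L^2\int_0^s|v-e|.$$

By Gronwall's inequality, $\lambda_K\to\lambda$ uniformly on $[0,t]$. Apply (P) once more, first to the bridges and then to the difference of intensities. The Bayes risks for $\theta(t_r)$ given $\mathcal G_r$ therefore differ from $e(t_r)$ and $h(t_r)$ by amounts that tend to zero, uniformly in $r\le K$.

*Part (b).* Posterior means and inclusion probabilities are Lipschitz in $(R_1,\ldots,R_K)$. By Lemma 3, the estimation risk of Algorithm 1 converges to the scalar Bayes risk given $\mathcal G_K$.

For selection, let $\hat\pi_j$ be the inclusion probability under $Q_K$. Theorem 1 is not needed here, but the rule $1\{\hat\pi_j>\alpha\}$ is discontinuous, so ties must be considered. Given $\Xi$, the scalar inclusion probability at time $t$ is a real-analytic function of $(R_1,\ldots,R_K)$, which has a density. So either it equals $\alpha$ with probability zero, or it equals $\alpha$ identically.

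Part (b) is needed only for constant $\Xi$. In the first case, Lemma 3 gives convergence of the selection risk. In the second case, which depends only on the model, we break the tie by selecting no variable, and this has the Bayes risk. Now take $K$ large.

*Part (a).* We may assume $\hat\beta_b\in[-1,1]^p$, so both losses are bounded by four in each coordinate. Since $Q_K$ is a product law, the divergences between the coordinate marginals sum to at most the joint divergence. By Pinsker's inequality, the average expected total variation distance between $\mathcal L(\beta_j\mid\mathcal T_K)$ and the $j$-th factor of $Q_K$ is at most $\{\Phi_K/(2p)\}^{1/2}$.

The reported decisions are functions of $\mathcal T_K$. So each risk is at least the expected average over $j$ of the minimal posterior loss under $Q_K$, minus $4\{\Phi_K/(2p)\}^{1/2}$. The minimal posterior loss is Lipschitz in $(\hat R_{1j},\ldots,\hat R_{Kj})$. By Lemma 3 and continuity in time, its expected average tends to the scalar Bayes risk given $\mathcal G_K$. Use the bound on $\phi_K$ with $\eta=0$, and let $K\to\infty$. $\square$

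### S.6 Proof of Theorem 3

Let $(\lambda,e,h)$ refer to (2.7) without side information. Let $(\lambda^\circ,e^\circ,h^\circ)$ refer to $\Xi=\theta_{(-\infty,0]}$, and let $\mathcal A^\circ$ be the corresponding map. The comparison principle gives $\lambda\le\lambda^\circ$ and $e^\circ\le e$.

*Step 1: the errors have a common limit.* Discarding the observations on $[0,\tau]$ increases the error. By stationarity, $\lambda(\tau+\cdot)\ge\mathcal A\lambda(\tau+\cdot)$, so $\lambda$ is nondecreasing and $e$ is nonincreasing.

Revealing the path up to time $\tau$ decreases the error. Hence $\lambda^\circ(\tau+\cdot)\le\mathcal A^\circ\lambda^\circ(\tau+\cdot)$, so $\lambda^\circ$ is nonincreasing and $e^\circ$ is nondecreasing.

Let $Y$ and $Y^\circ$ be the two observation processes on $[0,T]$. Duncan's theorem and Condition 4 give

$$\frac12\int_0^Te^\circ J(e^\circ)=I(\theta;Y^\circ\mid\Xi)\ge I(\theta;Y\mid\Xi)=I(\theta;Y)-I(\Xi;Y)=\frac12\int_0^TeJ(e)-o(T).$$

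Divide by $T$. Since $vJ(v)$ is strictly increasing, $e$ and $e^\circ$ have the same limit $e^*$.

We have $\lambda\le J(e^*)\le\lambda^\circ$. So the stationary experiment with intensity $J(e^*)$ lies between the two experiments, and for every $T$,

$$e^\circ(T)\le\mathcal E(J(e^*))\le e(T),\qquad h^\circ(T)\le h^*\le h(T).\tag{S.8}$$

Thus $e^*$ solves (2.8). If $\bar e$ is any solution, the constant $\bar\lambda=J(\bar e)$ satisfies $\mathcal A\bar\lambda\le\bar\lambda\le\mathcal A^\circ\bar\lambda$. By comparison, $\lambda\le\bar\lambda\le\lambda^\circ$. Hence $\bar\lambda=J(e^*)$ and $\bar e=e^*$.

*Step 2: the selection risks have a common limit.* Realize the second experiment as $Y$ together with $\Xi$ and a further channel with independent noise. Let $\mu$ and $\mu^\circ$ be the two posterior laws of $\theta(T)$. The mean squared difference of their means is $\zeta_T=e(T)-e^\circ(T)$, which tends to zero.

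For a law $\mu$ on $[-1,1]$ and $q\in[0,1]$, put

$$M_\mu(q)=\frac{\int xe^{qx}\,d\mu}{\int e^{qx}\,d\mu}.$$

Fix $\tau>0$, and add the drift $q/\tau$ to $Y$ on $[T-\tau,T]$. By Bayes' formula, evaluating either posterior at the shifted path reweights it by $e^{q\bar\theta}$, where $\bar\theta$ is the average of $\theta$ on this interval.

The shifted law has a density with respect to the original law, with second moment at most $\exp[1/\{\tau J(\rho)\}]$. By the Cauchy–Schwarz inequality, the two reweighted means of $\theta(T)$ differ in $L^1$ by at most $\zeta_T^{1/2}\exp[1/\{2\tau J(\rho)\}]$. Replacing $e^{q\bar\theta}$ by $e^{q\theta(T)}$ changes each of them by at most $15$ times the posterior mean of $|\bar\theta-\theta(T)|$. Therefore

$$E|M_\mu(q)-M_{\mu^\circ}(q)|\le\zeta_T^{1/2}\exp[1/\{2\tau J(\rho)\}]+30\,\omega(\tau).$$

Letting $T\to\infty$ and then $\tau\to0$ shows that $E\int_0^1|M_\mu-M_{\mu^\circ}|\,dq\to0$.

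This integral is a weakly continuous function of the pair of laws. It vanishes only when they are equal, since $M_\mu$ determines the moment generating function on $[0,1]$. The laws on $[-1,1]$ form a compact set, so $E|\mu(\varphi)-\mu^\circ(\varphi)|\to0$ for every continuous $\varphi$.

Both posteriors average to $P_0$. Approximation in $L^1(P_0)$ therefore extends the conclusion to $\varphi(x)=1\{x\ne0\}$. Hence $h(T)-h^\circ(T)\to0$, and both tend to $h^*$ by (S.8).

*Step 3: part (a).* Fix $T$. By Condition 3 there is a $b'$ with $(N_b-N_{b'})/p\to T$. Move the time origin to $N_{b'}/p$, and let $\Xi_j$ be the past of $\beta_j$. Given these pasts, $(U,Z_{b'})$ is independent of $\beta$ and can serve as the seed. Theorem 2(a) with side information gives the lower bounds $e^\circ(T)$ and $h^\circ(T)$. Let $T\to\infty$.

*Step 4: part (b).* Choose an integer $T$ such that $e(s)\le e^*+\epsilon/3$ and $h(s)\le h^*+\epsilon/3$ for all $s\ge T$. Use the procedure of Section 3.2. Its reported output was computed by a copy of age $t_r\in[T,2T]$, at most $a+o(1)$ time units earlier.

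By S.5, a large $K$ makes the limiting risks at all these ages exceed $e(t_r)$ and $h(t_r)$ by at most $\epsilon/6$. By continuity in $L^1$, it also makes the cost of the delay at most $\epsilon/6$. By stationarity, every copy has the same risks. Only finitely many ages occur, so the bound is uniform in $b$ for all large $p$. $\square$

### S.7 Proofs of the Corollaries

*Proof of Corollary 1.* For constant $\theta$, the value $Y(t)$ is sufficient. It is a Gaussian observation with signal-to-noise ratio $\gamma(t)=\int_0^t\lambda$. Equation (2.7) becomes $\{\sigma^2+\mathrm{mmse}_0(\gamma)\}\gamma'=1$. Integrating with $2I_0'=\mathrm{mmse}_0$ gives the stated equation.

The function $I_0$ is strictly increasing. If $t<2H_0$, then $\gamma\le I_0^{-1}(t/2)$ for every $\sigma$, so the error stays away from zero. If $t\ge2H_0$, the equation forces $\gamma\to\infty$ as $\sigma\to0$. $\square$

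*Proof of Corollary 2(a).* At constant intensity $\lambda$, the posterior probability satisfies the filter equation of Wonham (1964),

$$d\pi=\{r_+(1-\pi)-r_-\pi\}\,ds+\sqrt\lambda\,\pi(1-\pi)\,d\tilde B.$$

Put $A=2r_+/\lambda$ and $B=2r_-/\lambda$. By the formula for the stationary law of a one-dimensional diffusion, the odds $q=\pi/(1-\pi)$ have density proportional to $(1+q)^2q^{A-B-2}e^{-A/q-Bq}$. Hence

$$\mathcal E(\lambda)=E\pi(1-\pi)=\frac{G_0}{G_{-1}+2G_0+G_1},\qquad
G_l=\int_0^\infty q^{l-1+A-B}e^{-A/q-Bq}\,dq.$$

Take $\lambda=1/(\sigma^2+e^*)$, and pass to a subsequence on which $e^*/\rho\to x\in[0,1]$. Then $A/B\sim\rho$, and

$$B\log(1/\rho)\to\chi:=c(x+1/\mathrm{snr})>0.$$

It follows that $A^{-B}\to e^\chi$. The substitutions $q=A/w$ and $q=w/B$, with dominated convergence, give $AG_{-1}\to e^\chi$ and $BG_1\to1$. Integration by parts gives $(B-A)G_0=AG_{-1}-BG_1$, so $BG_0\to e^\chi-1$. Therefore $\mathcal E(\lambda)/\rho\to1-e^{-\chi}$, which is the stated equation.

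The right side of that equation is concave in $x$, positive at zero and less than one, so the root is unique. As $\mathrm{snr}\to\infty$, the root decreases to the largest root of $x=1-e^{-cx}$. This is zero exactly when $c\le1$. $\square$

*Proof of Corollary 2(b).* Fix an integer $G\ge12/\epsilon$. Store the last $n$ observations, where $n=p/r_-+O(1)$ is a multiple of $G$, and divide them into $G$ equal cells.

A *candidate* assigns a vector in $\{0,1\}^p$ to each cell. Its first vector has at most $2\rho p$ ones, and consecutive vectors differ in at most $3\rho p/G$ places. For small $\rho$, the logarithm of the number of candidates is at most $6\rho p\log(1/\rho)=3cn+O(1)$. Report the last vector of the candidate with the least residual sum of squares (RSS).

Put $\tau^2=\sigma^2+3\rho/G$. The expected number of true switches in a cell is $2\rho p/G+O(1)$. So, with probability tending to one, every cell has at most $3\rho p/G$ switches and the true vectors at the ends of the cells form a candidate. Condition on such a path. That candidate has $\mathrm{RSS}\le\frac32n\tau^2$ with probability tending to one.

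Consider a candidate whose last vector has more than $\epsilon\rho p$ errors. It has at least $\epsilon\rho p/2$ errors throughout the last $\lfloor\epsilon G/12\rfloor$ cells, which contain at least $\epsilon n/24$ observations. Its residuals are independent centered Gaussian variables, and those in these cells have variance at least $\epsilon\rho/2$. By Markov's inequality,

$$P(\mathrm{RSS}\le2n\tau^2)\le e^nEe^{-\mathrm{RSS}/(2\tau^2)}\le e^n\Bigl(\frac{\epsilon\rho}{2\tau^2}\Bigr)^{-\epsilon n/48}.$$

Since $\tau^2/\rho=1/\mathrm{snr}+3/G$, this is at most $e^{-(3c+1)n}$ when $G$ and $\mathrm{snr}$ are large. A union bound excludes all such candidates.

Finally, storing each entry with $O(\log p)$ bits changes every RSS by $o(1)$, with probability tending to one. The total storage is $O(p^2\log p)$ bits. $\square$

## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 764–785.

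Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *Proc. COLT*.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19, 215–220.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. *Proc. STOC*.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *J. R. Stat. Soc. B* 82, 69–97.

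Ma, X., Lin, L. and Gai, Y. (2021). A general framework of online updating variable selection for generalized linear models with streaming datasets. arXiv:2101.08639.

Manoel, A., Krzakala, F., Tramel, E. W. and Zdeborová, L. (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

OpenAI (2026a). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

OpenAI (2026b). Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint, github.com/openai/math.

Opper, M. (1998). A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*, Cambridge University Press.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. *Proc. ISIT*.

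Raz, R. (2017). A time-space lower bound for a large class of learning problems. *Proc. FOCS*.

Rossi, P. V., Kabashima, Y. and Inoue, J. (2016). Bayesian online compressed sensing. *Phys. Rev. E* 94. arXiv:1509.05108.

Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. *Technometrics* 58, 393–403.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *Proc. STOC*.

Solla, S. A. and Winther, O. (1998). Optimal perceptron learning: an on-line Bayesian approach. In *On-Line Learning in Neural Networks*, Cambridge University Press.

Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *Proc. COLT*.

Wonham, W. M. (1964). Some applications of stochastic differential equations to optimal nonlinear filtering. *J. SIAM Control* 2, 347–369.

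Ziniel, J. and Schniter, P. (2013). Dynamic compressive sensing of time-varying signals via approximate message passing. *IEEE Trans. Signal Process.* 61, 5270–5284.
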